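# Look-Ahead in Semiparametric Cross-Validation: How Large May the Construction Set Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cross-validation for a partially linear autoregression with a fixed number of linear lags, independent Gaussian errors, and a bounded function of a strictly exogenous series. The search covers all lag subsets, with at most $T^{1/3}$ exogenous lags, and all bandwidths of a Gaussian kernel. A validation response remains in the construction data as a lagged regressor, so the criterion can fall below the error variance even for white noise.

We prove that this is asymptotically impossible when the construction fraction is at most $1/9$, whatever the exogenous series and the number of linear lags. A time trend with enough linear lags shows that $1/9$ cannot be raised above $0.1798\ldots$. For a positively correlated Gaussian MA(1) series offered with $q\gg\log^3T$ lags, a constant nonparametric part and a spare linear lag, the critical fraction is exactly $1/2$. Asymptotically the criterion is never below one quarter of the error variance, and this bound is sharp for leave-one-out validation.

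**Outline:**

1. Motivation
2. Model Estimation and Selection
3. Example of Implementation
4. Discussion

## 1. Motivation

**Example 1.1 (Catch and Effort).** Gao (n.d.) relates a fishery's catch $Y_t$ to its effort $E_t$ through

$$Y_t=U_t^\tau\beta_*+\phi(V_t)+e_t,\qquad U_t=(Y_{t-1},\dots,Y_{t-p})^\tau,\quad V_t=(E_{t-1},\dots,E_{t-q})^\tau. \tag{1.1}$$

Following Gao and Tong (2004), he fits each candidate model to $T_c$ randomly chosen rows $(Y_t,U_t,V_t)$ and validates it on the other $T_v=T-T_c$ rows. The condition $T_c/T\to0$ is imposed, as in Shao (1993), to exclude superfluous linear regressors.

The ratio $T_c/T$ matters for a second reason. Deleting row $t$ does not delete $Y_t$, which also occurs in $U_{t+1},\dots,U_{t+p}$.

**Example 1.2 (A Prediction That Contains Its Target).** Let $Y_t=e_t$ be white noise with variance $\sigma^2$, and let $p=1$. Suppose that the smoother for row $t$ puts weight $1/2$ on each of the rows $t\pm1$. The validation prediction is

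$$\widehat Y_t=\beta Y_{t-1}+\tfrac12(Y_{t-1}-\beta Y_{t-2})+\tfrac12(Y_{t+1}-\beta Y_t).$$

Its mean squared error is $3\sigma^2/2$ at the true value $\beta=0$, and $5\sigma^2/6$ at $\beta=-2/3$. No actual forecast has mean squared error below $\sigma^2$.

Earlier work is of three kinds.

- *Uncorrelated errors.* Burman and Nolan (1992) and Bergmeir, Hyndman and Koo (2018) give conditions under which ordinary cross-validation is valid for time series. Lusompa (2025) points out a finite-sample bias.
- *Correlated errors or responses.* Here nearby observations are known to mislead cross-validation (Hart 1991; Chu and Marron 1991), and the usual remedy is to delete a window (Burman, Chow and Nolan 1994). Jiang et al. (2026), Li (2026) and Young (2026) give recent examples with nearest-neighbour and interpolating rules. The closeness of successive long lag vectors was noted by Theiler (1986).
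- *Two-sided autoregression.* Whittle (1954) showed that least squares for such models omits a Jacobian, which is a spectral geometric mean. The same quantity drives our proofs.

In Example 1.2 the responses are independent, and the fitted linear part creates the correlation that the smoother exploits. We know of no earlier result that bounds this effect or relates it to $T_c/T$.

**Question:**

- How large may $T_c/T$ be before the criterion rewards looking ahead?
- How far below $\sigma^2$ can the criterion fall?

## 2. Model Estimation and Selection

Let $B$ be the backshift operator, and let $a_*(z)=1-\sum_i\beta_{*i}z^i$ have degree $p_*\le p$. Three assumptions hold throughout.

- **(A1)** The $e_t$, $t\in\mathbb Z$, are independent $N(0,\sigma^2)$ variables, independent of the whole sequence $\{E_t\}$. The function $\phi$ is bounded, uniformly in $T$. The polynomial $a_*$ has no zeros in $|z|\le1$, and $Y_t=a_*(B)^{-1}\{\phi(V_t)+e_t\}$.
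- **(A2)** The order $p$ is fixed and $q\le T^{1/3}$.
- **(A3)** The collection $\mathcal R$ consists of $n$ validation sets and is independent of the data, with $n$ bounded by a power of $T$. Each set is uniformly distributed over the subsets of $\{1,\dots,T\}$ of size $T_v$, and $T_c/T\to\alpha\in[0,1)$.

The effort need not be stationary or mixing. The validation sets need not be mutually independent, so random folds of equal size are included.

A *candidate* consists of sets $A\subseteq\{1,\dots,p\}$ and $D\subseteq\{1,\dots,q\}$, possibly empty, and a bandwidth $h>0$. For $S\in\mathcal R$ put

$$d_{ts}=\sum_{j\in D}(E_{t-j}-E_{s-j})^2,\qquad K_{ts}=e^{-d_{ts}/(2h^2)},\qquad W_{ts}=\frac{K_{ts}\,1(s\in S^c)}{\sum_{l\in S^c}K_{tl}}.$$

For any series $Z$ write $\widetilde Z_t=Z_t-\sum_sW_{ts}Z_s$. Since $U_t$ may depend on $V_t$, we smooth both $Y$ and $U$, as do Robinson (1988) and Speckman (1988).

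Let $\widehat\beta_S$ minimize $\sum_{t\in S^c}(\widetilde Y_t-\widetilde U_t^\tau\beta)^2$ over vectors supported on $A$. The predictions and the Monte Carlo criterion are

$$\widehat Y_{t,S}=U_t^\tau\widehat\beta_S+\sum_sW_{ts}(Y_s-U_s^\tau\widehat\beta_S),\qquad
\mathrm{MCCV}(A,D;h)=\frac1{nT_v}\sum_{S\in\mathcal R}\sum_{t\in S}(Y_t-\widehat Y_{t,S})^2.$$

A *selected* candidate is one within $1/T$ of the infimum. We measure the error of a candidate by

$$\mathrm{Err}=\frac1n\sum_{S\in\mathcal R}\Big[\,|\widehat\beta_S-\beta_*|^2+\frac1{T_v}\sum_{t\in S}\{\widehat Y_{t,S}-U_t^\tau\beta_*-\phi(V_t)\}^2\Big].$$

The leave-one-out criterion (compare Dong, Gao and Tong 2007) is

$$\mathrm{CV1}(A,D;h)=\min_\beta \frac1T\sum_{t=1}^T(\widetilde Y_t-\widetilde U_t^\tau\beta)^2,$$

where $\beta$ is supported on $A$ and the weights for row $t$ use all rows $s\ne t$.

We distinguish two mutually exclusive behaviours.

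- MCCV is **sound** if every data-dependent candidate with $\mathrm{MCCV}\le\sigma^2+o_p(1)$ satisfies $\mathrm{MCCV}\to_p\sigma^2$ and $\mathrm{Err}\to_p0$. In that case the selected fit is consistent as soon as some candidate attains $\sigma^2$ in the limit.
- MCCV **looks ahead** if $P(\inf\mathrm{MCCV}\le\sigma^2-\eta)\to1$ for some $\eta>0$.

**THEOREM 2.1.** *If $\alpha\le1/9$, then MCCV is sound, for every effort sequence and every $p$.*

The constant cannot be improved by much.

**THEOREM 2.2.** *Let $E_t=t$ and $q=1$, and let $\phi$ be constant. Suppose that*

$$\alpha>\alpha_1=\frac1{1+2\sqrt2\,\{\zeta(3/2)-1\}}=0.1798\ldots,$$

*where $\zeta$ is the Riemann zeta function. Then MCCV looks ahead for every sufficiently large fixed $p$.*

A long window of a stationary series can also identify neighbouring times. Consider the following condition.

- **(G)** The effort is stationary and Gaussian, with geometrically decaying autocovariances $\gamma_k$. Moreover $\gamma_1>0$, $\gamma_1>\gamma_k$ for all $k\ge2$, and $q/\log^3T\to\infty$.

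**THEOREM 2.3.**

(i) *Assume (G), and let $\phi$ be constant and $p>p_*$. If $\alpha>1/2$, then MCCV looks ahead.*

(ii) *If $\alpha<1/2$, then MCCV is sound in each of two cases:* (a) *the effort is a Gaussian MA(1) process;* (b) *$p=1$ and $\beta_*=0$, with arbitrary effort.*

The last theorem gives the largest possible size of the effect.

**THEOREM 2.4.**

(i) *Both $\inf\mathrm{MCCV}$ and $\inf\mathrm{CV1}$ are at least $\sigma^2/4-o_p(1)$.*

(ii) *Let $\phi$ be constant, and assume either (G) or that $E_t=t$ and $q=1$. With $r=p-p_*$,*

$$\inf\mathrm{CV1}\le\frac{(r+3)(r+4)}{(r+1)(r+2)}\cdot\frac{\sigma^2}{4}+o_p(1).$$

**COROLLARY 2.1.**

(i) *If MCCV looks ahead, there is $c>0$ such that the selected candidate has $n^{-1}\sum_S|\widehat\beta_S-\beta_*|\ge c$ with probability tending to one. In particular, if $\beta_*=0$, a spurious linear lag is selected with probability tending to one.*

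(ii) *Theorems 2.2 and 2.3(i) remain true for nonconstant $\phi$ if $\sup\phi-\inf\phi$ is below a positive constant that does not depend on $T$.*

## 3. Example of Implementation

**EXAMPLE 3.1.** Let $Y_t$ be white noise and $E_t=t$. Apply CV1 with all $p$ linear lags, $D=\{1\}$ and $h=1/T$. The proof of Theorem 2.4 shows that

$$-\widehat\beta_j\to_p\frac{(j+1)(p+1-j)(p+2-j)}{(p+1)(p+2)}.$$

When this model forecasts $Y_{T+1}$, only the left neighbour is available. The limiting forecast error is $(1-B)(1-\sum_j\beta_jB^j)e_{T+1}$, where $\beta_j=\operatorname{plim}\widehat\beta_j$. Its variance is

$$\sigma^2\sum_{j=0}^{p+1}\Big\{\frac{(p+2-j)(p+1-3j)}{(p+1)(p+2)}\Big\}^2.$$

**Table 3.1.** Limits for this candidate, in units of $\sigma^2$ (calculated, not simulated)

| $p$ | 0 | 1 | 2 | 3 | 6 | 12 |
|---|---|---|---|---|---|---|
| Error reported by CV1 | 1.500 | 0.833 | 0.625 | 0.525 | 0.402 | 0.330 |
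| Actual forecast error | 2.000 | 1.556 | 1.500 | 1.540 | 1.821 | 2.549 |

**Remark 3.1.**

- The correct model scores $1$ in both rows, so one linear lag is enough to beat it on CV1.
- As $p$ grows, the reported error tends to $1/4$, while the forecast error grows like $2p/15$.

## 4. Discussion

- A small fixed construction fraction prevents look-ahead without deleting any window. The largest fraction that works for all efforts and all $p$ lies in $[1/9,\alpha_1]$. We have not determined it exactly.
- In the setting of Theorem 2.3(i), random three-fold, five-fold and ten-fold validation all look ahead. In the setting of Theorem 2.2, two-fold validation does too.
- For AR(1) effort and $p\ge2$, the range $1/9<\alpha\le1/2$ remains undecided.
- There is no conflict with Gao's consistency theorem, which has stationary regressors, fixed $q$, restricted bandwidths and $\alpha=0$. Soundness concerns the coefficients and predictions, and does not assert exact recovery of the subsets.

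## Appendix

Write $z=e^{i\omega}$ and

$$\langle F\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}F\,d\omega,\qquad \|F\|=\langle|F|^2\rangle^{1/2},\qquad \mathcal G(F)=\exp\langle\log F\rangle.$$

Identify $\beta$ with $a(z)=1-\sum_i\beta_iz^i$. Put $\psi=a/a_*=1+\sum_{k\ge1}\psi_kz^k$ and $r_t=a(B)Y_t$. Then $\widetilde Y_t-\widetilde U_t^\tau\beta=\widetilde r_t$, and $\|\psi-1\|$ is comparable to $\|a-a_*\|=|\beta-\beta_*|$.

Set $\theta=1/(2h^2)$, $\delta_t=1(t\in S^c)$ and $\ell_T=\lceil\log^2T\rceil$. All $o_p(1)$ terms are uniform in $a$, in $S\in\mathcal R$, and in the candidates under discussion. We use three standard facts.

**(F1)** If $\xi$ is standard Gaussian and $F=\xi^\tau M\xi+v^\tau\xi$, then

$$P(|F-\mathbb EF|>u)\le4\exp\Big\{-c\min\Big(\frac{u^2}{\|M\|_{\rm F}^2+|v|^2},\frac{u}{\|M\|_{\rm op}}\Big)\Big\}.$$

This combines the Hanson–Wright inequality (Rudelson and Vershynin 2013) with the Gaussian tail bound.

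**(F2)** We have $\langle F\rangle\ge\mathcal G(F)$, $\mathcal G(|a_*|^2)=1$, and $\mathcal G(1-\cos k\omega)=1/2$ for $k\neq0$. Factoring $a$ gives $\mathcal G(|a|^2)\ge\max(1,4^{-p}\|a\|^2)$. For integrable $F\ge0$, Szegő's theorem states that $\min_a\langle|a|^2F\rangle\downarrow\mathcal G(F)$ as $p\to\infty$ (Grenander and Szegő 1958).

**(F3)** The $\delta_t$ are distributed as independent Bernoulli$(T_c/T)$ variables conditioned on their sum being $T_c$. That event has probability at least $1/(T+1)$. Suppose that $g_t$ depends only on the $\delta_s$ with $|s-t|\le\ell_T$, and that $|g_t|\le\ell_T$. The bounded-differences inequality and a union bound over $\mathcal R$ show that $T^{-1}\sum_tg_t$ differs from its Bernoulli expectation by $o_p(1)$.

For a validation set $S$, or for $S=\{1,\dots,T\}$ with leave-one-out weights, define

$$Q(a)=\frac1{|S|}\sum_{t\in S}\widetilde r_t^{\,2},\qquad L(a)=\frac1{|S|}\sum_{t\in S}(\widetilde r_t-e_t)^2,$$

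$$G_J=\frac1{|S|}\sum_{t\in S}\Big|1-\sum_{0<|k|\le J}W_{t,t+k}z^k\Big|^2.$$

Weights outside the sample are zero.

**LEMMA A.1.** *There is a constant $C$ such that, for every fixed $N$,*

$$Q(a)\ge\frac{\sigma^2}N\sum_{J=1}^N\langle|\psi|^2G_J\rangle-\{C/N+o_p(1)\}\|a\|^2, \tag{A.1}$$

$$|Q(a)-\sigma^2-L(a)|\le C\|a-a_*\|+o_p(1)\|a\|. \tag{A.2}$$

**PROOF.** Condition on the effort and on $\mathcal R$. Let $X_t=\psi(B)e_t$. Its autocovariances satisfy $|c_X(k)|\le C\|a\|^2\varrho^{|k|}$ for some $\varrho<1$. The difference $r_t-X_t$ is now deterministic and bounded by $C\|a\|$.

*Expectations.* For $J\le N$ put

$$x_t=X_t-\sum_{0<|k|\le J}W_{t,t+k}X_{t+k},\qquad y_t=\widetilde r_t-x_t.$$

Then $\widetilde r_t^{\,2}\ge x_t^2+2x_ty_t$, and $|S|^{-1}\sum_t\mathbb Ex_t^2=\sigma^2\langle|\psi|^2G_J\rangle$. With $u_0=1$ and $u_k=W_{t,t+k}$ for $k\ne0$,

$$|\mathbb Ex_ty_t|\le\sum_{|k|\le J<|l|}u_ku_l\,|c_X(k-l)|.$$

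A pair $(k,l)$ occurs for at most $|k-l|$ values of $J$, and $\sum_ku_k=2$. The average of this bound over $J\le N$ is therefore at most $C\|a\|^2/N$.

*Fluctuations.* The sum $\sum_t(x_t^2+2x_ty_t)$ is a quadratic form in the $p+1$ coefficients of $a$. Each entry has the form in (F1), with $\|M\|_{\rm F}^2+|v|^2\le C_NT$. Indeed, the linear map from $e$ to $(x_t)$ has bounded operator norm and Frobenius norm $O(\sqrt T)$, while $\|W\|_{\rm F}^2\le T$. A deviation of size $\epsilon T$ thus has probability at most $4e^{-c\sqrt T}$, with $c=c(\epsilon,N)>0$.

*Uniformity.* Each nonzero $W_{ts}$ is log-concave in $\theta$, so it has total variation at most $2$. Hence $O(T^4)$ values of $\theta$ approximate all the matrices $W$ to within $T^{-2}$ in entrywise $\ell_1$ norm. Such a change alters the forms and their expectations by $o_p(1)\|a\|^2$. A union bound over these values, the $2^q$ subsets and the $n$ splits proves (A.1).

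The same argument gives $|S|^{-1}\sum_te_t^2=\sigma^2+o_p(1)$ and

$$\frac1{|S|}\sum_{t\in S}e_t\widetilde r_t=\sigma^2-\frac{\sigma^2}{|S|}\sum_{t\in S}\sum_{k\ge1}W_{t,t+k}\psi_k+o_p(1)\|a\|.$$

Since $|\psi_k|\le C\|a-a_*\|$ for $k\ge1$, expanding $L(a)$ proves (A.2). ∎

Soundness follows if there is $c>0$, independent of $J$, such that for each fixed $J$

$$\langle|\psi|^2G_J\rangle\ge1+c\|a-a_*\|^2-o_p(1)\|a\|^2. \tag{A.3}$$

Indeed, since $N$ is arbitrary, (A.1) then gives $Q(a)\ge\sigma^2+c'\|a-a_*\|^2-o_p(1)$. Insert the fitted coefficients and average over $\mathcal R$. A candidate with $\mathrm{MCCV}\le\sigma^2+o_p(1)$ must have $\mathrm{MCCV}\to_p\sigma^2$ and $n^{-1}\sum_S|\widehat\beta_S-\beta_*|^2\to_p0$. By (A.2), the average of $L$, which is the other part of Err, also tends to zero.

The next inequality is the main step. Its use of sumsets of level sets goes back to Halász (1977).

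**LEMMA A.2.** *Let $w_k\ge0$, $0<|k|\le J$, be random, with $\sum_kw_k\le1$ and $P(w_k>0)\le0.113$ for each $k$. Put*

$$\widehat w=\sum_kw_kz^k,\qquad G=\mathbb E|1-\widehat w|^2,\qquad x=\mathbb E\operatorname{Re}\widehat w.$$

*Then $\langle\log G\rangle\ge0.02\,\langle x^2\rangle$.*

**PROOF.** Write $G=(1-x)^2+\Delta$, where $\Delta=\mathbb E|\widehat w|^2-x^2\in[0,1-x^2]$. Note that $\langle x\rangle=0$. Cauchy–Schwarz gives $\mathbb Ew_k^2\ge(\mathbb Ew_k)^2/0.113$. By Parseval's identity,

$$\langle\Delta\rangle\ge(1/0.113-1)\langle x^2\rangle. \tag{A.4}$$

*A pointwise bound.* The function $\log\{(1-x)^2+\Delta\}+2x-0.64\Delta$ is concave in $\Delta$. Its values at the two endpoints are

$$H_0=2\log(1-x)+2x,\qquad H_1=\log2+\log(1-x)+2x-0.64(1-x^2).$$

For $0<x<1$ we have $H_1\ge H_0$. For $x\le0$, the inequality $\log(1-x)\ge-x-x^2/2$ gives $H_0\ge-x^2$ and

$$H_1\ge0.053+x+0.14x^2\ge-5x^2,$$

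because $4(0.053)(5.14)>1$. The set $\{x=1\}$ is finite, so

$$\langle\log G\rangle\ge0.64\langle\Delta\rangle-5\langle x^2\rangle+I,\qquad I=\big\langle\{5x^2+2\log(1-x)+2x\}1(x>0)\big\rangle. \tag{A.5}$$

*Proof that $I\ge0$.* Let $\rho=(1-x)^{1/2}$. Since

$$\rho^2=\Big(1-\sum_k\mathbb Ew_k\Big)+\frac12\sum_k\mathbb Ew_k\,|1-z^k|^2,$$

Minkowski's inequality gives $\rho(\omega+\omega')\le\rho(\omega)+\rho(\omega')$. Let $\mu(u)$ be the normalized Lebesgue measure of $\{\rho\le u\}$. For $u<1$ we have $\mu(u)<1$, because $\langle\rho^2\rangle=1$.

Nonempty compact subsets of the circle with measures $m_1$ and $m_2$ have a sumset of measure at least $\min(1,m_1+m_2)$; see Kneser (1956). Therefore

$$\mu(u+v)\ge\mu(u)+\mu(v),\qquad u+v<1.$$

If a level set is empty, this holds by monotonicity.

Put $M(u)=\int_0^u\mu(v)\,dv=\langle(u-\rho)_+\rangle$. Then

$$2M(u)=\int_0^u\{\mu(v)+\mu(u-v)\}\,dv\le u\mu(u).$$

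Hence $M(u)/u^2$ is nondecreasing and bounded on $(0,1)$.

Let $\Psi(u)=5(1-u^2)^2+4\log u+2(1-u^2)$, so that $I=\langle\Psi(\rho)1(\rho<1)\rangle$. As $\Psi(1)=\Psi'(1)=0$, Taylor's formula and Fubini's theorem give

$$I=\int_0^1M(u)\Psi''(u)\,du=4\int_0^1\frac{M(u)}{u^2}\,(15u^4-6u^2-1)\,du.$$

The polynomial has integral zero and changes sign once on $(0,1)$, from negative to positive. Thus $I\ge0$.

Finally, $0.64(1/0.113-1)-5>0.02$, so (A.4) and (A.5) prove the lemma. ∎

**PROOF OF THEOREM 2.1.** Fix $J$, draw $t$ uniformly from $S$, and let $w_k=W_{t,t+k}$. By (F3), the proportion of $t\in S$ with $t+k\in S^c$ is $\alpha+o_p(1)$. Since $1/9<0.113$, with probability tending to one Lemma A.2 applies to $G_J$ for all candidates and splits.

Put $\epsilon=\langle|\psi|^2G_J\rangle-1$. By (F2),

$$1+\epsilon\ge\max(1,4^{-p}\|a\|^2)\exp(0.02\langle x^2\rangle).$$

Hence $\epsilon\ge0$, $\langle x^2\rangle\le50\epsilon$ and $\|a\|^2\le4^p(1+\epsilon)$.

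If $\epsilon\ge1$, this gives $\|a-a_*\|^2\le C\epsilon$. If $\epsilon<1$, then $\sup|\psi|\le C$. Using $G_J\ge1-2x$ and $\langle x\rangle=0$, we obtain

$$\epsilon\ge\|\psi-1\|^2-2\langle(|\psi|^2-1)x\rangle\ge\|\psi-1\|^2-C\|\psi-1\|\sqrt\epsilon.$$

Again $\|a-a_*\|^2\le C\epsilon$. The constants do not depend on $J$, so (A.3) holds. ∎

For the examples we need exact limits. When $\phi$ is constant we may take it to be zero, because the smoother reproduces constants.

**LEMMA A.3.** *Let $\phi=0$. Let $f_T(k;\delta)$, $|k|\le\ell_T$, depend only on $(\delta_j)_{|j|\le\ell_T}$, with $\sum_k|f_T(k;\delta)|\le C$. Suppose that under independent Bernoulli$(T_c/T)$ sampling the array $\Pi_T(k,l)=\mathbb Ef_T(k;\delta)f_T(l;\delta)$ converges in $\ell_1(\mathbb Z^2)$ to $\Pi$. With $G=\sum_{k,l}\Pi(k,l)z^{k-l}$,*

$$\frac1T\sum_t\Big\{\sum_kf_T(k;\delta_{t+\cdot})\,r_{t+k}\Big\}^2=\sigma^2\langle|\psi|^2G\rangle+o_p(1)\|a\|^2.$$

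**PROOF.** The largest $Y_t^2$ involved is $O_p(\log T)$, so the $O(\ell_T)$ boundary rows are negligible. Given the data, (F3) applies to each entry of the quadratic form. It replaces the left side by $\sum_{k,l}\Pi_T(k,l)\,T^{-1}\sum_tr_{t+k}r_{t+l}$. The entries of this form converge in mean, by the ergodic theorem and dominated convergence. ∎

We apply the lemma with $A=\{1,\dots,p\}$, including a factor $\delta_0$ in the filter for construction rows and $1-\delta_0$ for validation rows. Let $G_c$ and $G_v$ be the two limiting functions, per row of each kind. A common rescaling of the construction residuals does not affect the fit.

If $G_c\not\equiv0$, the limiting construction form is positive definite. The fitted polynomials then converge, uniformly over $\mathcal R$, and

$$\mathrm{MCCV}\to_p\sigma^2\langle|a_c/a_*|^2G_v\rangle,\qquad a_c=\arg\min_a\langle|a/a_*|^2G_c\rangle. \tag{A.6}$$

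**PROOF OF THEOREM 2.2.** Take $D=\{1\}$ and a large fixed $h$. For independent Bernoulli$(\alpha)$ variables $\delta_j$, $j\ne0$, put

$$\kappa_j=e^{-j^2/(2h^2)},\qquad m=\sum_{j\ne0}\delta_j\kappa_j,\qquad w_j=\delta_j\kappa_j/m.$$

With probability tending to one, no split has $\ell_T/2$ consecutive validation rows. Truncating the kernel at $\ell_T$ then changes the weights by less than any power of $1/T$. Couple the Bernoulli variables for different $T$ through common uniform variables. The truncated filters, set to zero when the window is empty, converge almost surely in $\ell_1$. Thus (A.6) holds with

$$G_v=\mathbb E|1-\widehat w|^2,\qquad G_c=\mathbb E\Big\{\frac{m^2}{(1+m)^2}|1-\widehat w|^2\Big\}.$$

We now let $h\to\infty$. We have $\mathbb Em\sim\alpha h\sqrt{2\pi}$. By Hoeffding's inequality, the event $\Omega=\{|m-\mathbb Em|\le h^{2/3}\}$ fails with probability at most $2e^{-ch^{1/3}}$.

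*The geometric mean of $G_v$.* Since $\sum_jw_j^2\le1$ and $\sum_j\kappa_j^2\sim h\sqrt\pi$,

$$h\langle G_v-1\rangle=h\,\mathbb E\sum_jw_j^2\to\frac1{2\sqrt\pi\,\alpha}.$$

At $\omega=u/h$ we have $\widehat w\to_pg(u)=e^{-u^2/2}$, so $G_v\to(1-g)^2$. The function $G_v-1-\log G_v$ is nonnegative. Fatou's lemma gives

$$\liminf_{h\to\infty}h\langle G_v-1-\log G_v\rangle\ge\frac1{2\pi}\int_{\mathbb R}\Big(g^2+2\sum_{j\ge2}\frac{g^j}j\Big)du=\frac1{2\sqrt\pi\,\alpha_1}.$$

As $\alpha>\alpha_1$, there is $c>0$ such that, for all large $h$,

$$\mathcal G(G_v)\le e^{-c/h}. \tag{A.7}$$

*Comparison of $G_c$ with $G_v$.* First, $G_v\ge c\omega^2/h^2$ on $[-\pi,\pi]$, by the following two observations.

- For $|\omega|\le\pi/2$, changing $(\delta_1,\delta_{-1})$ from $(1,0)$ to $(0,1)$ moves $\widehat w$ by $2\kappa_1|\sin\omega|/m\ge c|\omega|/h$.
- For $|\omega|\ge\pi/2$, we have $\operatorname{Re}(1-\widehat w)\ge\delta_1\kappa_1/m\ge c\delta_1/h$.

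Next let $j_0=\min\{|j|:\delta_j=1\}$, which is geometrically distributed. Since $\kappa_{j_0+i}/\kappa_{j_0}\le\kappa_i$,

$$|1-\widehat w|\le|\omega|\sum_j|j|w_j\le|\omega|(j_0+Ch^2).$$

The contribution of $\Omega^c$ to either $G_c$ or $G_v$ is therefore $o(1/h)G_v$, uniformly in $\omega$. On $\Omega$ we have $m^2/(1+m)^2=c_h+O(h^{-4/3})$, where $c_h\to1$ is nonrandom. Hence $G_c=c_hG_v\{1+o(1/h)\}$ uniformly.

It follows that, uniformly in $p$,

$$\langle|a_c/a_*|^2G_v\rangle\le\{1+o(1/h)\}\min_a\langle|a/a_*|^2G_v\rangle.$$

By Szegő's theorem the minimum decreases to $\mathcal G(G_v)$. In view of (A.7), fixing $h$ large and then taking $p$ large makes the limit in (A.6) smaller than $\sigma^2$. ∎

**PROOF OF THEOREM 2.3(i).** Take $D=\{1,\dots,q\}$. The effort has a bounded spectral density, so (F1) gives

$$\max_{s,t}|d_{ts}-2q(\gamma_0-\gamma_{t-s})|=O_p(\sqrt{q\log T}).$$

If $\theta q=O(\log T)$, condition (G) therefore implies, uniformly in $s$ and $t$,

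$$K_{ts}=\{1+o_p(1)\}\exp\{-2\theta q(\gamma_0-\gamma_{t-s})\}. \tag{A.8}$$

Fix a small $\lambda>0$ and choose $\theta$ so that $e^{2\theta q\gamma_1}=\lambda T_c$. Put $F=T_ce^{-2\theta q\gamma_0}$, which tends to zero because $\gamma_0>\gamma_1$. By (A.8), the ratio $K_{ts}/F$ equals

- $\lambda+o_p(1)$ when $|s-t|=1$;
- $O_p(T^{-c})$ when $2\le|s-t|\le\log T$;
- $\{1+o_p(1)\}/T_c$ when $|s-t|>\log T$.

Let $Z_t=Y_{t-i}$ with $0\le i\le p$. By (F3), $T_c^{-1}\sum_{s\in S^c}Z_s=o_p(1)$. Hence

$$F^{-1}\sum_{s\in S^c}K_{ts}(Z_t-Z_s)=Z_t+\lambda\sum_{k=\pm1}\delta_{t+k}(Z_t-Z_{t+k})+o_p(1)\Big(1+\sum_{|k|\le1}|Z_{t+k}|\Big).$$

The denominator of $W_{ts}$ is $1+o_p(1)$ for a construction row. For a validation row it is $F\{1+\lambda(\delta_{t-1}+\delta_{t+1})+o_p(1)\}$. With $\nu=\delta_1+\delta_{-1}$ and $\chi=\delta_1z+\delta_{-1}\bar z$, formula (A.6) therefore holds for

$$G_c=\mathbb E|1+\lambda\nu-\lambda\chi|^2,\qquad G_v=\mathbb E\Big|1-\frac{\lambda\chi}{1+\lambda\nu}\Big|^2.$$

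As $\lambda\to0$, both $G_c/(1+4\alpha\lambda)$ and $G_v$ equal $1-2\alpha\lambda(z+\bar z)+O(\lambda^2)$. Also $\langle G_v\rangle=1+2\alpha\lambda^2+O(\lambda^3)$.

The polynomial $a^0=a_*(z)(1+2\alpha\lambda z)$ has degree at most $p$, and

$$\frac{\overline{a^0}\,G_c}{|a_*|^2}=(1+4\alpha\lambda)\frac{1-2\alpha\lambda z}{a_*(z)}+O(\lambda^2).$$

The leading term is analytic in the unit disc. So $a^0$ satisfies the normal equations $\langle z^j\bar aG_c/|a_*|^2\rangle=0$, $1\le j\le p$, up to $O(\lambda^2)$. Their matrix has a nonsingular limit, and hence $a_c/a_*=1+2\alpha\lambda z+O(\lambda^2)$, with constant term exactly one.

For $\psi=a_c/a_*$ we conclude that

$$\begin{aligned}
\langle|\psi|^2G_v\rangle&=\langle G_v\rangle+\|\psi-1\|^2+\langle(|\psi|^2-1)(G_v-1)\rangle\\
&=1+2\alpha\lambda^2+4\alpha^2\lambda^2-8\alpha^2\lambda^2+O(\lambda^3)\\
&=1-2\alpha(2\alpha-1)\lambda^2+O(\lambda^3).
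\end{aligned}$$

This is below one when $\alpha>1/2$ and $\lambda$ is small. ∎

**PROOF OF THEOREM 2.3(ii).** By Theorem 2.1 we may assume $\alpha>0$. Let $X_t=\psi(B)e_t/\sigma$. This process has variance $v=1+\|\psi-1\|^2$. Its one-step prediction variance, in either time direction, is $v_0=\mathcal G(|a|^2)\ge1$.

Put $\nu_t=\delta_{t-1}+\delta_{t+1}$. We claim that

$$\operatorname{Var}\Big(X_0-\sum_kw_kX_k\Big)\ge v-\nu_t(v-v_0) \tag{A.9}$$

for fixed weights supported on $\{k\ne0:t+k\in S^c\}$, provided that either case (b) holds or only the lags $\pm1$ are used.

In case (b), $X$ is an MA(1) process, so the spans of $\{X_k:k<0\}$ and $\{X_k:k>0\}$ are orthogonal. Each side reduces the variance by at most $v-v_0$. It gives no reduction unless its member adjacent to $0$ is available. This proves (A.9).

If only the lags $\pm1$ are used, (A.9) is immediate for $\nu_t\le1$. For $\nu_t=2$ the variance is at least

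$$\frac{\det\operatorname{Cov}(X_{-1},X_0,X_1)}{\det\operatorname{Cov}(X_{-1},X_1)}\ge\frac{v\,v_0^2}{v^2}\ge2v_0-v.$$

By (F3), the average of $\nu_t$ over $S$ is $2\alpha+o_p(1)$. The average right side of (A.9) is therefore at least $1+\{1-2\alpha-o_p(1)\}\|\psi-1\|^2$. This gives (A.3) in case (b).

For case (a), note that deleting weights of total mass $u$ changes the left side of (A.9) by at most $Cu\|a\|^2$. It remains to show that, for each fixed $|k|\ge2$,

$$T_v^{-1}\sum_{t\in S}W_{t,t+k}=o_p(1). \tag{A.10}$$

This is clear for $D=\emptyset$. Otherwise let $V_{tD}=(E_{t-j})_{j\in D}$, and let $V'$ be an independent copy. Put

$$H_t(y)=P(|V'-V_{tD}|^2\le y\mid V_{tD}),\qquad R_t=H_t(d_{t,t+k}).$$

We first show that $\sup_DP(R_t\le\eta)\to0$ as $\eta\to0$. It suffices to treat two situations.

- If $|D|$ is bounded, then $R_t$ has only finitely many possible laws, since the effort is MA(1). Under each of them $R_t>0$ almost surely.
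- If $|D|\to\infty$, then given $V_{tD}$ the variable $|V'-V_{tD}|^2$ has variance at least $2\gamma_0^2|D|$. It is asymptotically normal, because the covariance eigenvalues are bounded. Its conditional mean and $d_{t,t+k}$ both equal $2\gamma_0|D|+O_p(|D|^{1/2})$, since $\gamma_k=0$. So $R_t$ is bounded away from zero in probability.

Now divide the rows into residue classes modulo $\Lambda=q+|k|+2$. Within a class, the pairs $(V_t,V_{t+k})$ are independent. With probability tending to one, each class contains at least $\alpha T/(2\Lambda)$ construction rows in every split.

Given $V_t$, the variables $H_t(d_{ts})$ for the other rows $s$ of its class are independent and uniform. Binomial tail bounds have failure probability $\exp(-cT^{2/3})$, which permits a union bound over $D$, $S$ and $t$. For fixed $\eta$ they give, with probability tending to one:

- the proportion of rows with $R_t\le\eta$ is at most $P(R_t\le\eta)+\eta$;
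- for each $t\in S$, at least $\eta\alpha T/(4\Lambda)$ construction rows have $H_t(d_{ts})\le\eta$.

If $R_t>\eta$, all these construction rows are closer to row $t$ than row $t+k$ is. Then $W_{t,t+k}\le4\Lambda/(\eta\alpha T)$ for every $h$. Letting $T\to\infty$ and then $\eta\to0$ proves (A.10). ∎

**PROOF OF THEOREM 2.4.** (i) For nonnegative weights $w_k$, $k\ne0$, with sum at most one,

$$|1-\widehat w|\ge\Big(1-\sum_kw_k\Big)+\sum_kw_k(1-\cos k\omega).$$

Concavity of the logarithm and (F2) give $\mathcal G(|1-\widehat w|)\ge1/2$. Applying this to each row yields

$$\langle|\psi|^2G_J\rangle\ge\tfrac14\max(1,4^{-p}\|a\|^2).$$

The assertion follows from (A.1), since $N$ is arbitrary.

(ii) For the trend take $D=\{1\}$ and $h=1/T$. Under (G) take all $q$ lags and $\theta q=C\log T$ with $C$ large, and use (A.8). In both cases $W_{t,t\pm1}=1/2+o_p(1)$ uniformly for $1<t<T$, and the other weights of row $t$ sum to $O_p(1/T)$. For $a=a_*b$ it follows that

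$$Q(a)\to_p\tfrac14\sigma^2\|(1-z)^2b\|^2.$$

Take $b(z)=\sum_{j=0}^rP(j)z^j$, where

$$P(j)=\frac{(j+1)(r+1-j)(r+2-j)}{(r+1)(r+2)}.$$

This cubic vanishes at $-1$, $r+1$ and $r+2$, and $P(0)=1$. The coefficients of $(1-z)^2b$ are therefore

$$c_j=\{P(j)-2P(j-1)+P(j-2)\}-P(-2)\,1(j=0),\qquad0\le j\le r+2.$$

The term in braces is affine in $j$. Since $\sum_jc_j=\sum_jjc_j=0$ and $c_0=1$,

$$\sum_jc_j^2=-P(-2)=\frac{(r+3)(r+4)}{(r+1)(r+2)}.$$

This proves (ii). Since $c_j$ is affine for $j\ge1$, the polynomial $(1-z)^2b$ is orthogonal to $z^i(1-z)^2$ for $1\le i\le r$. So $b$ is the minimizer used in Example 3.1. ∎

**PROOF OF COROLLARY 2.1.** (i) Since $L\ge0$, (A.2) gives

$$Q(a)\ge\sigma^2-\{C+o_p(1)\}\|a-a_*\|-o_p(1).$$

Insert the fitted coefficients and average over $\mathcal R$.

(ii) Changing $\phi$ by at most $\epsilon$ changes every $Y_t$ by $O(\epsilon)$ and leaves the weights unchanged. In both proofs, the validation filters and the rescaled construction filters have bounded $\ell_1$ norms. The two normalized quadratic forms therefore change by $O(\epsilon)$, with probability tending to one. The limiting construction form is positive definite, so the fitted coefficients and MCCV also change by $O(\epsilon)$. For small $\epsilon$ the strict inequality is preserved. ∎

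## References

Bergmeir, C., Hyndman, R. J. and Koo, B. (2018). A note on the validity of cross-validation for evaluating autoregressive time series prediction. *Comput. Statist. Data Anal.* 120, 70–83.

Burman, P., Chow, E. and Nolan, D. (1994). A cross-validatory method for dependent data. *Biometrika* 81, 351–358.

Burman, P. and Nolan, D. (1992). Data-dependent estimation of prediction functions. *J. Time Ser. Anal.* 13, 189–207.

Chu, C.-K. and Marron, J. S. (1991). Comparison of two bandwidth selectors with dependent errors. *Ann. Statist.* 19, 1906–1918.

Dong, C., Gao, J. and Tong, H. (2007). Semiparametric penalty function method in partially linear model selection. *Statist. Sinica* 17, 99–114.

Gao, J. (n.d.). Model selection in nonparametric and semiparametric time series regression. Talk, The University of Western Australia.

Gao, J. and Tong, H. (2004). Semiparametric non-linear time series model selection. *J. R. Statist. Soc. B* 66, 321–336.

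Grenander, U. and Szegő, G. (1958). *Toeplitz Forms and Their Applications.* University of California Press.

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* 8, 197–211.

Hart, J. D. (1991). Kernel regression estimation with time series errors. *J. R. Statist. Soc. B* 53, 173–187.

Jiang, H., Barber, R. F., Pananjady, A. and Xie, Y. (2026). Leave a window out: modifying the jackknife for predictive inference in time series. arXiv:2605.30292.

Kneser, M. (1956). Summenmengen in lokalkompakten abelschen Gruppen. *Math. Z.* 66, 88–110.

Li, J. (2026). The impossible trinity of time-series validation. arXiv:2609.29530.

Lusompa, A. (2025). A note on the finite sample bias in time series cross-validation. Federal Reserve Bank of Kansas City, RWP 25-17.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56, 931–954.

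Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, no. 82.

Shao, J. (1993). Linear model selection by cross-validation. *J. Amer. Statist. Assoc.* 88, 486–494.

Speckman, P. (1988). Kernel smoothing in partial linear models. *J. R. Statist. Soc. B* 50, 413–436.

Theiler, J. (1986). Spurious dimension from correlation algorithms applied to limited time-series data. *Phys. Rev. A* 34, 2427–2432.

Whittle, P. (1954). On stationary processes in the plane. *Biometrika* 41, 434–449.

Young, R. (2026). Memorization justifies spatial cross-validation: a minimax theory of fold geometry under dependence. arXiv:2612.07170.
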